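# Universal Distributed Sensing with Continuous Sensors under Sparse Filtering of Known Polarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hormati, Roy, Lu and Vetterli showed that recovering *every* pair of length-$N$ signals linked by an unknown $K$-sparse circular filter takes $2N$ distributed linear measurements. We ask how much of this bound survives when the sensors are continuous maps. All of it survives if an invertible filter and its negative are both admissible. Suppose instead that no filter is admissible together with its negative (known polarity). If one sensor sends its whole signal, the other then needs at most $24K^2N/p+14\sqrt{KN}$ measurements, where $p$ is the smallest prime factor of $N$. For nonnegative filters, fixed $K$ and composite $N$, the resulting order $N/p$ is optimal. If in addition all delays are at most $L$, explicit sensors achieve universal recovery with $N+O(L)$ measurements, which can be shared between them. These guarantees concern exact measurements. We also prove a lower bound on the noise amplification of Lipschitz sensors.

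## 1. Introduction

Two sensors observe the input and the output of an unknown sparse filter. They cannot communicate, and each sends a fixed list of measurements to a decoder that wants both signals. Hormati, Roy, Lu and Vetterli [1, 2] studied this problem for linear measurements. About $N+K$ measurements recover almost every pair, and $N+2K+1$ do so efficiently. Recovering every pair takes $2N$, as many as for unrelated signals.

We show that the last bound rests on two features of the problem: linearity of the sensors and ignorance of the sign of the filter. Either one alone forces $2N$ measurements. When both are removed, the correlation can give large savings with no exceptional set of signals. Some regularity must still be required of the sensors, since an arbitrary function can pack a whole signal into one real number. Following the theory of nonlinear widths [3], we require continuity.

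When one signal is known to the decoder, our problem is a continuous analogue of Witsenhausen's zero-error coding problem [4]: the other sensor must properly colour a graph of confusable signals. For a pure shift, one Fourier coefficient can suffice provided that it does not vanish [5], an assumption we cannot make. Separating all shifts continuously is a question about orbits of a finite group, related to coincidence theorems [6, 7] and to lifting coverings to embeddings [8]. Our lower bounds are short applications of the classical theorems in that area. The main contribution is the pair of constructions, which handle a continuum of filters that may be arbitrarily close to one another and need not be invertible. To our knowledge, no universal bound below $2N$ has been published for this model with continuous sensors.

Section 2 fixes the model. Section 3 gives the lower bounds and an achievability bound for arbitrary delays, whose proof is not algorithmic. Section 4 gives explicit sensors for short filters, with an efficient decoder when the taps are nonnegative. Section 5 evaluates the bounds for the binaural setting of [1].

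## 2. The Correlation Model

Signals and filters lie in $\mathbb R^N$, $N\ge2$, and are indexed modulo $N$. We write $\circledast$ for circular convolution, $S$ for the unit delay, and capital letters for DFTs. The number of nonzero DFT coefficients of $x$ is $s(x)$. Throughout, $p$ is the smallest prime factor of $N$, and
$$R=N/p .$$

**Definition 1 (Correlation Model).** A *filter class* $\mathcal H$ is a set of nonzero filters with at most $K$ nonzero taps each. A pair $(x_1,x_2)$ is *admissible* if $x_2=h\circledast x_1$ for some $h\in\mathcal H$. The class has *known polarity* if $h\in\mathcal H$ implies $-h\notin\mathcal H$.

The source $x_1$ is arbitrary. The filters whose first nonzero tap is positive form a class of known polarity, and this class contains every $K$-sparse filter up to sign. Another example is the class $\mathcal P_{K,L}$ of nonzero nonnegative filters with at most $K$ taps, supported in $\{0,\dots,L\}$. Here $1\le L\le N-1$, and $L=N-1$ allows arbitrary delays.

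**Definition 2 (Continuous Universal Achievability).** The pair $(M_1,M_2)$ is *achievable* for $\mathcal H$ if there are continuous maps $f_i:\mathbb R^N\to\mathbb R^{M_i}$ such that $(x_1,x_2)\mapsto(f_1(x_1),f_2(x_2))$ is injective on admissible pairs. The least $M$ for which $(N,M)$ is achievable is denoted by $M^*(\mathcal H)$.

Known polarity does not help linear sensors. The proof of [1, Proposition 1] uses only the identity filter and twice the identity, so linear sensors need $M_1,M_2\ge N$ for every $\mathcal P_{K,L}$.

## 3. Bounds

### 3.1 Lower Bounds

We use the Borsuk–Ulam theorem for a prime $q$ (see [7, Theorem 1.3 and Section 2]). If $\mathbb Z_q$ acts freely on a sphere of dimension at least $M(q-1)$, then every continuous map from that sphere to $\mathbb R^M$ is constant on some orbit.

**Proposition 1.** *Let $(M_1,M_2)$ be achievable for $\mathcal H$, and put $M=\min\{M_1,M_2\}$.*

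*(a) If $\mathcal H$ contains an invertible filter and its negative, then $M\ge N$.*

*(b) If $\mathcal H\supseteq\mathcal P_{K,L}$, then $M\ge D$ for every divisor $D\le L$ of $N$.*

*(c) If $\mathcal H\supseteq\mathcal P_{K,N-1}$ and $p>4K$, then $M\ge(2K-2)R$.*

**Proof.** Let $h,h'\in\mathcal H$, and let $W$ be a shift-invariant subspace on which $h$ is invertible and $h'$ acts as $-h$. If $M_2<\dim W$, some nonzero $x\in W$ has $f_2(h\circledast x)=f_2(-h\circledast x)$. Then $(x,h\circledast x)$ and $(x,h'\circledast x)$ are confused. If $M_1<\dim W$, some nonzero $x\in W$ has $f_1(x)=f_1(-x)$, and the admissible pairs $(\pm x,h\circledast x)$ are confused. Hence $M\ge\dim W$, which proves (a).

For (c), assume $K\ge2$. Let $P$ be the monic polynomial whose roots are $K-1$ conjugate pairs of $p$th roots of unity in the open left half-plane. Its coefficients are positive. Its even and odd parts, evaluated at $S^R$, give filters $h,h'\in\mathcal P_{K,N-1}$. The space $W=\ker P(S^R)$ has dimension $(2K-2)R$. On $W$ we have $h'=-h$, and $2h=P(-S^R)$ is invertible.

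For (b), choose a prime $q$ dividing $N/D$, and let $W=\ker\sum_{j<q}S^{jD}$. This space has dimension $(q-1)D$, and $S^D$ generates a free $\mathbb Z_q$-action on its unit sphere. If $M_i<D$, there is therefore an $x\ne S^Dx$ with $f_i(x)=f_i(S^Dx)$. The pair $(x,S^Dx)$ is confused with $(x,x)$ if $i=2$, and with $(S^Dx,S^Dx)$ if $i=1$. ∎

An approximate version of this argument limits robustness for every $N$.

**Proposition 2.** *Let $\mathcal H\supseteq\mathcal P_{K,L}$ with $L\ge2K-1$. Let $f_2:\mathbb R^N\to\mathbb R^M$ be 1-Lipschitz, with $M+1<N$. There are admissible pairs $(x,x_2)\neq(x,x_2')$ such that*
$$\|x_2-x_2'\|\ \ge\ \cot^{2K-1}\!\Big(\frac{\pi(M+1)}{2N}\Big)\,\|f_2(x_2)-f_2(x_2')\| .$$

**Proof.** Let $h,h'$ be the even and odd parts of $(1+S)^{2K-1}$, so that $h\pm h'=(1\pm S)^{2K-1}$. The signals with spectrum in $|m-N/2|\le(M+1)/2$ form a space of dimension at least $M+1$. It contains a unit vector $v$ with $f_2(v)=f_2(-v)$.

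Choose $x$ in this space with $(h-h')\circledast x=2v$, and put $w=\frac12(h+h')\circledast x$. Comparing the two frequency responses gives $\|w\|\le\tan^{2K-1}(\pi(M+1)/2N)$. The outputs $x_2=w+v$ and $x_2'=w-v$ are at distance $2$, while their measurements differ by at most $2\|w\|$. ∎

### 3.2 Universal Recovery for Arbitrary Delays

**Proposition 3.** *For every $N$ and $K$ there is a continuous map $f:\mathbb R^N\to\mathbb R^M$, with*
$$M\le 24K^2N/p+14\sqrt{KN},$$
*that has the following property. If $h,h'$ are nonzero filters with at most $K$ taps each and $h'\ne-h$, then*
$$h\circledast y'=h'\circledast y\ \text{ and }\ f(y)=f(y')\quad\Longrightarrow\quad y=y'. \tag{1}$$
*Consequently $(N,M)$ and $(M,N)$ are achievable for every class of known polarity.*

For composite $N$ we have $\sqrt N\le N/p$. Propositions 1 and 3 then give
$$N/p\ \le\ M^*(\mathcal H)\ \le\ 38K^2N/p$$
for every class of known polarity containing $\mathcal P_{K,N-1}$. For prime $N$ the upper bound is $24K^2+14\sqrt{KN}$, which is $o(N)$ whenever $K=o(\sqrt N)$.

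Besides standard facts on dimension and triangulation of semialgebraic sets [9], the proof uses three published results.

* **Uncertainty** (Meshulam [10], applied to the consecutive divisors $1$ and $p$). A nonzero complex filter with at most $j$ taps has at most $(j-1)R$ spectral zeros. For $j>p$ this is trivial.
* **Quotients** (Brumfiel [11]). The classes of a closed semialgebraic equivalence relation on a compact semialgebraic set are the fibres of a continuous semialgebraic map onto a compact semialgebraic set.
* **Potentials** (Levin [12]). A closed preorder $\preceq$ on a compact metric space admits a continuous real function $\varphi$ with $\varphi(y)<\varphi(y')$ whenever $y\preceq y'$ and $y'\not\preceq y$.

The idea is as follows. A generic polynomial leaves each signal confusable with only a few others. We sort the remaining confusions into finitely many types and resolve each type by one potential. The number of types may be enormous, but few are needed near any given signal. The potentials can therefore be arranged in a sparse vector and compressed.

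**Proof.** The last assertion follows from (1). Two outputs $y=h\circledast x$ and $y'=h'\circledast x$ of the same input satisfy the convolution identity in (1), and so do two inputs with the same output.

If $N\le24K^2R$, take $f$ to be the identity. Otherwise set
$$b=6KR+\lceil7\sqrt{KN}\rceil,\qquad d=3K+KR,\qquad k=\lfloor N/b\rfloor,\qquad \Lambda=\{y:s(y)\le6K^2R\}.$$

A *label* is a triple $(h,u,t)$ such that:

* $h$ and $u$ are unit vectors, and $h$ has at most $K$ taps;
* the supports of $h$ and $u$ together contain at most $2K$ indices;
* $0\le t\le2$ and $\langle h,h+tu\rangle\ge0$.

Labels form a compact semialgebraic set $\mathcal L$ of dimension at most $3K-1$. For a sign $\sigma=\pm1$, consider the equation
$$h\circledast(\sigma y'-y)=t\,u\circledast y. \tag{2}$$
If $h'\ne\pm h$, the convolution identity in (1) can be put in this form with $t>0$. To do so, exchange $(y,h)$ and $(y',h')$ if necessary so that $\|h'\|\le\|h\|$, and scale to $\|h\|=1$. Then choose $\sigma$ with $\langle h,\sigma h'\rangle\ge0$, and write $\sigma h'-h=tu$.

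*Step 1: a generic polynomial.* Let $\mathcal N(y)$ be the set of $y'$ for which some sign and label satisfy
$$H[m]\ne0,\qquad \sigma Y'[m]=\big(1+tU[m]/H[m]\big)Y[m] \tag{3}$$
at all but at most $KR$ frequencies. This is a semialgebraic family with $\dim\mathcal N(y)\le d$. By uncertainty, (2) implies $y'\in\mathcal N(y)$.

Let $\mathcal G$ be the space of polynomial maps $\mathbb R^N\to\mathbb R^{b+d}$ of degree at most $2N+2$. Values at up to $N+2$ distinct points can be prescribed freely. Call a member of $\mathcal G$ *bad* if it is constant on a configuration of one of these kinds:

1. distinct points $y_1,\dots,y_r$, with $2\le r\le N+1$, $y_{i+1}\in\mathcal N(y_i)$ and $s(y_1)<(r-1)b$;
2. distinct points $v_0,\dots,v_{k+1}$, with $v_i\in\mathcal N(v_0)$ for $i\ge1$.

The first configurations form a set of dimension less than $(r-1)(b+d)$. The second form a set of dimension at most $N+(k+1)d<(k+1)(b+d)$. In each case the dimension is smaller than the number of independent linear conditions imposed by constancy. The bad maps thus form a semialgebraic set of positive codimension, and so does its closure. Fix $g\in\mathcal G$ outside that closure.

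*Step 2: sorting the labels.* Fix $\sigma$. An *arrow* $y\to y'$ consists of points $y,y'\notin\Lambda$ with $g(y)=g(y')$, together with a label satisfying (2). It is *strict* if $t>0$. A set of labels is *acyclic* if no closed directed chain of arrows with labels in that set contains a strict arrow.

Declare $(h,u,t)\sim(\tilde h,\tilde u,\tilde t)$ if, for some $\alpha>0$,
$$u\circledast\tilde h=\alpha\,\tilde u\circledast h,\qquad \tilde t=\alpha t. \tag{4}$$
These convolutions never vanish, because $3KR<N$. By compactness $\alpha$ is bounded away from $0$ and $\infty$, so the relation is closed. It is also semialgebraic, reflexive and symmetric.

For transitivity, suppose that $(\tilde h,\tilde u,\tilde t)\sim(\bar h,\bar u,\bar t)$ with constant $\beta$. Then $\bar t=\alpha\beta t$, and the filter $u\circledast\bar h-\alpha\beta\,\bar u\circledast h$ is annihilated by $\tilde h$. It has at most $4K^2$ taps and at least $N-KR>4K^2R$ spectral zeros, so it is zero.

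We claim that every equivalence class has an acyclic neighbourhood. Suppose that a closed chain contains a strict arrow. Replacing the rest of the chain by a shortest return path gives a cycle through distinct points $y_1,\dots,y_r$ that still contains this arrow. Since $g$ is not bad, $r\le N$. Moreover,
$$s(y_1)>3KRr.$$
For $r\ge2$ this follows from $s(y_1)\ge(r-1)b$, and for $r=1$ from $y_1\notin\Lambda$.

If the claim fails, there is a sequence of such cycles, indexed by $\nu$, whose labels approach one equivalence class. Pass to a subsequence along which $r$ and the spectral support of $y_1$ are constant and the labels converge. The limits $(h_i,u_i,t_i)$, $1\le i\le r$, are equivalent. More than $2KRr$ frequencies of that support have all $H_i[m]\ne0$. At each of them, for large $\nu$, going around the cycle gives
$$\prod_{i=1}^r\Big(1+t_i^\nu\,U_i^\nu[m]/H_i^\nu[m]\Big)=\sigma^r. \tag{5}$$
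Put $\gamma=U_1[m]/H_1[m]$. By (4), $U_i[m]/H_i[m]=\beta_i\gamma$ with $\beta_i>0$ and $\beta_it_i=t_1$.

Suppose that $t_1>0$. In the limit, (5) says $(1+t_1\gamma)^r=\sigma^r$. Each of our frequencies is then a zero of one of the $r$ filters $(1-\zeta)h_1+t_1u_1$ with $\zeta^r=\sigma^r$. These filters are nonzero. This is clear for $\zeta=1$. For $\zeta=-1$, take the inner product with $h_1$. For nonreal $\zeta$, take the imaginary part. Together they have fewer than $2KRr$ zeros, a contradiction.

Suppose that $t_1=0$. Then all $t_i=0$, and by uncertainty one of our frequencies has $\gamma\ne0$. The left side of (5) equals $1+\sum_it_i^\nu(\beta_i\gamma+o(1))$, where the $t_i^\nu$ are nonnegative and not all zero. It tends to $1$ but differs from $1$ for large $\nu$. This contradicts (5) and proves the claim.

By the quotient theorem, $\mathcal L/{\sim}$ is a compact polyhedron of dimension at most $3K-1$. The quotient map is closed, so each point has a neighbourhood with acyclic preimage. Take a sufficiently fine triangulation. Cover it by the closed stars, in its second barycentric subdivision, of the barycentres of its simplices. Stars belonging to distinct simplices of equal dimension are disjoint.

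Taking preimages, we cover $\mathcal L$ by at most $3K$ finite *families* of compact acyclic sets. Labels from different members of one family are never equivalent.

*Step 3: one potential for each member.* Fix a compact set $X\subset\mathbb R^N\setminus\Lambda$ and one family $\{A_j\}$. Write $y\preceq_jy'$ if a chain of arrows inside $X$, possibly empty, with labels in $A_j$, leads from $y$ to $y'$. The one-step relation is compact, and shortest chains have at most $N$ points. Hence $\preceq_j$ is a closed preorder. By acyclicity and the potential theorem, some continuous $\varphi_j:X\to\mathbb R$ increases strictly along every strict arrow in $X$ with label in $A_j$.

*Step 4: few potentials are needed near any point.* Put $e=2(k+1)^2$. For $0<\eta\le1$, let $O_j$ be the union of the open balls with centre $y$ and radius $\eta t^e$, taken over all strict arrows $y\to y'$ in $X$ with label $(h,u,t)\in A_j$. We claim that, for small $\eta$, each point of $X$ lies in at most $k$ of the sets $O_j$.

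Let $\mathcal W$ consist of the following filters:

* $u$ and $2h+tu$, for all labels;
* $u\circledast\tilde h-\alpha\,\tilde u\circledast h$, for labels in different members of the family and $\alpha\in[0,1]$ with $\tilde t=\alpha t$.

This set is compact. Its elements have at most $4K^2$ taps, and none is zero, since labels in different members are inequivalent. By uncertainty and compactness there is a $c>0$ with two properties, valid for all unit filters $h,\tilde h$ with at most $K$ taps. First, $|H[m]|<c$ at no more than $KR$ frequencies. Second, for all $w\in\mathcal W$ and $v\in X$, some frequency satisfies
$$|H[m]|\ge c,\qquad|\tilde H[m]|\ge c,\qquad|W[m]V[m]|\ge c. \tag{6}$$
The second property uses $s(v)>6K^2R\ge2KR+4K^2R$. Below, $C$ denotes positive constants independent of $\eta$ and of the chosen points and arrows.

Suppose that $v_0\in X$ lies in $k+1$ of the sets $O_j$. We obtain strict arrows $y_i\to y_i'$ with labels $(h_i,u_i,t_i)$ in distinct members and with $\|v_0-y_i\|<\eta t_i^e$. Order them so that $t_1\le\dots\le t_{k+1}$.

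We move these arrows to the common starting point $v_0$. Let $\Gamma_i$ be the Fourier multiplier equal to $1+t_iU_i/H_i$ where $|H_i|\ge c$, and to zero elsewhere. Put
$$v_i=y_i'+\sigma\Gamma_i(v_0-y_i).$$
The pair $(v_0,v_i)$ satisfies (3) wherever $|H_i|\ge c$, so $v_i\in\mathcal N(v_0)$. Since $g(y_i)=g(y_i')$ and $g$ is Lipschitz on bounded sets,
$$\|g(v_i)-g(v_0)\|\le C\eta t_i^e. \tag{7}$$
The new points are separated:
$$\|v_i-v_l\|\ge t_i/C\qquad(0\le l<i). \tag{8}$$
Indeed, for $l\ge1$ take $w=u_i\circledast h_l-(t_l/t_i)\,u_l\circledast h_i\in\mathcal W$. At the frequency supplied by (6), we have $\sigma(V_i-V_l)=t_iWV_0/(H_iH_l)$. For $l=0$, wherever $|H_i|\ge c$, the difference $V_i-V_0$ equals $t_iU_iV_0/H_i$ if $\sigma=1$, and $-(2H_i+t_iU_i)V_0/H_i$ if $\sigma=-1$. So (6) applies again.

Now correct $g$ at these points, in order of increasing $t_i$. Set $g_0=g$ and
$$g_i(x)=g_{i-1}(x)-\big(g_{i-1}(v_i)-g(v_0)\big)\prod_{0\le l<i}\frac{\|x-v_l\|^2}{\|v_i-v_l\|^2}.$$
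Then $g_i\in\mathcal G$, and $g_i$ is constant on $v_0,\dots,v_i$. By (8), the product has coefficients at most $Ct_i^{-2(k+1)}$ in absolute value. Using (7) and $t_{i-1}\le t_i\le2$, induction gives
$$\|g_i-g\|\le C\eta\,t_i^{\,e-2(k+1)i}$$
in any fixed norm on $\mathcal G$. Thus $g_{k+1}$ is a bad map within distance $C\eta$ of $g$. This is impossible for small $\eta$, which proves the claim.

*Step 5: compression.* Put $\omega_j(y)=\operatorname{dist}(y,\mathbb R^N\setminus O_j)$. On $X$, the vector
$$\big(\omega_j(y),\ \omega_j(y)\varphi_j(y)\big)_j$$
is continuous and has at most $2k$ nonzero entries. It differs at the two ends of every strict arrow $y\to y'$ in $X$ with label in $A_j$, because $\omega_j(y)>0$ and $\varphi_j(y)\ne\varphi_j(y')$.

A Vandermonde matrix with $4k$ rows and distinct nodes is injective on $2k$-sparse vectors. Apply one to this vector, and repeat for both signs and all families. We obtain a continuous map $F_X:X\to\mathbb R^{24Kk}$ separating the ends of every strict arrow in $X$.

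It remains to remove the restriction to $X$. Let $\theta(y)=\operatorname{dist}(y,\Lambda)/(1+\|y\|^2)$, so that $0\le\theta\le1/2$. For $\ell\ge0$, the sets $X_\ell=\{2^{-\ell-1}\le\theta\le2^{-\ell+1}\}$ are compact and avoid $\Lambda$. Choose continuous functions $\chi_\ell\ge0$ that are positive exactly on $(2^{-\ell-1},2^{-\ell+1})$. Scale them so that $\chi_\ell(\theta)F_{X_\ell}$, extended by zero, has norm at most $2^{-\ell}$ everywhere. The sensor $f$ reports:

* $\theta(y)$ and $g(y)$;
* $12K^2R$ consecutive samples of $y$;
* $\sum_{\ell\text{ even}}\chi_\ell(\theta(y))F_{X_\ell}(y)$, and the corresponding sum over odd $\ell$.

This map is continuous, and its number of coordinates is
$$1+(b+d)+12K^2R+48Kk\ \le\ 24K^2R+14\sqrt{KN}.$$

Assume the hypotheses of (1). If $h'=h$, or if $\theta(y)=\theta(y')=0$, then $y-y'$ has at most $12K^2R$ nonzero DFT coefficients. It vanishes at that many consecutive samples, so it is zero by the Vandermonde determinant.

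Otherwise $y$ and $y'$ are joined by a strict arrow, for some sign and direction. Choose $\ell$ with $\chi_\ell(\theta(y))>0$. No other term of the same parity is active at this value of $\theta$. Hence $F_{X_\ell}(y)=F_{X_\ell}(y')$, a contradiction. ∎

## 4. Distributed Sensing Algorithm

We now suppose that the filters are supported in $\{0,\dots,L\}$, and identify a filter with the polynomial $h(z)=\sum_th[t]z^t$. Like the scheme of [1], ours first finds the filter and then divides the remaining data between the sensors. A short window of samples usually determines the filter. When it does not, the window has an annihilating filter, and we use that fact to design measurements that cover this case. The tools are Padé approximation [13] and a variant of Mahler's measure [14].

For a signal $v$, extended periodically, let $F_v(z)=\sum_{n\ge0}v[n]z^n$. A *Padé pair* for $v$ is a pair of real polynomials $(a,u)$ with
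$$u\ne0,\qquad\deg u\le L,\qquad\deg a<2L,\qquad uF_v-a=O(z^{3L}).$$
Such a pair exists, because $u$ has $L+1$ coefficients and must satisfy $L$ homogeneous equations. The ratio $a/u$ is unique: for two pairs, $a\tilde u-\tilde au$ has degree less than $3L$ and is $O(z^{3L})$. Define the *residual*
$$Z_v=(1-z^N)(F_v-a/u).$$

Let $\mu$ be the uniform probability measure on a segment or a circle in $\mathbb C$. For a rational function $P$, put $G_\mu(P)=\exp\int\log|P|\,d\mu$, with $G_\mu(0)=0$. This functional is multiplicative and is positive for $P\ne0$. Our nonlinear measurements are
$$\Phi_\mu(v)=G_\mu(Z_v).$$

**Proposition 4.** *The function $\Phi_\mu$ is continuous on $\mathbb R^N$. Moreover, let $x_2=h\circledast x_1$ with $\deg h\le L$. If some $u\ne0$ of degree at most $L$ satisfies $(u\circledast x_1)[n]=0$ for $L\le n<3L$, then*
$$\Phi_\mu(x_2)=G_\mu(h)\,\Phi_\mu(x_1). \tag{9}$$

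**Proof.** The logarithmic potential of $\mu$ is finite and continuous. Hence $G_\mu(\alpha z-\beta)$ is continuous on the unit sphere of pairs $(\alpha,\beta)\in\mathbb C^2$. A polynomial of degree at most $\ell$ is a scalar times $\ell$ such factors. For a convergent sequence of these polynomials, every subsequence has a further subsequence along which the factors converge, and then the scalars converge too. So $G_\mu$ is continuous on polynomials of bounded degree.

Let $v_\nu\to v$, and choose Padé pairs with $\|u_\nu\|=1$. They are bounded, and every limit point is a Padé pair for $v$. Since $uZ_v$ is a polynomial of degree less than $N+2L$, the formula $\Phi_\mu(v)=G_\mu(uZ_v)/G_\mu(u)$ proves continuity.

For (9), the hypothesis says that $uF_{x_1}=a+O(z^{3L})$ with $\deg a<L$. Circular convolution gives $F_{x_2}=hF_{x_1}+w$, where the polynomial $w$ accounts for the wrap-around and has degree less than $L$. Thus $(a,u)$ is a Padé pair for $x_1$, and $(ha+uw,u)$ is one for $x_2$. It follows that $Z_{x_2}=hZ_{x_1}$. ∎

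We next choose measures $\mu_1,\dots,\mu_J$ so that the numbers $G_{\mu_j}(h)$ determine $h$.

*Known polarity.* Take $J=4K-1$ disjoint segments of the positive real axis. If $G_{\mu_j}(h)=G_{\mu_j}(h')$ for all $j$, then $|h|=|h'|$ somewhere on each segment. So $(h-h')(h+h')$ has at least $4K-1$ positive roots. By Descartes' rule, each factor has at most $2K-1$ positive roots unless it is zero. Hence $h'=\pm h$, and polarity gives $h'=h$.

*Nonnegative taps.* Take $J=2K$ circles, with centres $2^j$ and radii $2^j/(2L)$. A filter in $\mathcal P_{K,L}$ has no zero in the sector $z\neq0$, $|\arg z|<\pi/L$, which contains the corresponding discs. The mean value property gives $G_{\mu_j}(h)=h(2^j)=\sum_th[t](2^t)^j$. The annihilating filter method [15] recovers $h$ from these $2K$ numbers.

Choose integers $\alpha,\beta\ge0$ with $\alpha+\beta\ge N-2L$. Sensor 1 sends $x_1[n]$ for $-\alpha\le n<3L$. Sensor 2 sends $x_2[n]$ for $L\le n<3L+\beta$. Each also sends the $J$ values $\Phi_{\mu_j}$ of its own signal.

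The decoder forms the matrix $T=(x_1[n-t])$, with $L\le n<3L$ and $0\le t\le L$, and distinguishes three cases.

1. **$T$ is injective.** The system $Th=(x_2[n])_{L\le n<3L}$ determines $h$.
2. **$Tu=0$ for some $u\ne0$, and $\Phi_{\mu_1}(x_1)>0$.** Then $Z_{x_1}\ne0$. Equation (9) gives every $G_{\mu_j}(h)$, and hence $h$.
3. **$Tu=0$ for some $u\ne0$, and $\Phi_{\mu_1}(x_1)=0$.** Then $Z_{x_1}=0$, so $uF_{x_1}$ is a polynomial. By periodicity $u\circledast x_1=0$, and therefore $u\circledast x_2=0$. This recurrence determines each signal from $L$ consecutive samples, and decoding is complete.

In the first two cases, let $t_0$ be the first delay of $h$. For $3L\le n<2L+\beta$, compute successively
$$x_1[n]=\frac1{h[t_0]}\Big(x_2[n+t_0]-\sum_{t>t_0}h[t]\,x_1[n+t_0-t]\Big).$$
The decoder now has at least $\alpha+\beta+2L\ge N$ consecutive samples of $x_1$, so it knows both signals. Spectral zeros of the source or the filter cause no exception. This proves the following result.

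**Proposition 5.** *Let $\mathcal H$ have known polarity and delays at most $L$, and put $J=4K-1$. Then $(N,2L+J)$ is achievable, and so is every pair satisfying*
$$M_1\ge3L+J,\qquad M_2\ge2L+J,\qquad M_1+M_2\ge N+3L+2J.$$
*For $\mathcal H\subseteq\mathcal P_{K,L}$ one may take $J=2K$, and the three-case decoder uses polynomially many exact arithmetic operations and comparisons.*

For the pair $(N,2L+J)$, the decoder receives all of $x_1$ and evaluates the first sensor itself.

We may always assume $K\le L+1$. If $N$ is a power of two, Propositions 1 and 5 give
$$L/2\ <\ M^*(\mathcal P_{K,L})\ \le\ 2L+2K.$$
At these lengths the optimal cost is $\Theta(L)$, uniformly in the signal length and the sparsity.

## 5. Application

In the idealized binaural model of [1], one ear receives a delayed copy of the signal at the other. Allow also an unknown positive gain. At 16 kHz, delays of up to $0.75$ ms in either direction give the class $\mathcal P_{1,24}$, after a fixed shift. Take frames of length $N=1024$.

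Suppose that one device must reconstruct the other's frame for every source, including silence and pure tones. A linear sensor must send 1024 numbers. Proposition 5 needs 50, and Proposition 1 shows that no continuous sensor can use fewer than 16. For a central decoder, the total falls from 2048 to 1100.

These counts assume the exact circular model. By Proposition 2, any 1-Lipschitz sensor with 50 outputs has worst-case noise amplification greater than 12. We prove no upper bound on the noise amplification of our sensors.

## 6. Conclusions

The universal bound $2N$ of [1] holds for linear sensors even when polarity is known, and for continuous sensors when it is not. With continuous sensors and known polarity, the cost depends instead on the delay spread and on the divisors of $N$. For nonnegative filters, with one signal sent in full, we determined the order of the remaining cost in two regimes. It is $N/p$ for arbitrary delays, fixed $K$ and composite $N$. It is $L$ for delays at most $L$ when $N$ is a power of two.

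Three questions remain for arbitrary delays. At prime lengths and fixed $K$, our bounds range from a constant to order $\sqrt N$. For $p>4K$, the coefficient of $N/p$ lies between orders $K$ and $K^2$. Finally, Proposition 3 requires one sensor to send its whole signal, and we do not know whether the same total can be divided evenly.

## References

[1] A. Hormati, O. Roy, Y. M. Lu and M. Vetterli, "Distributed sensing of signals under a sparse filtering model," SampTA, 2009.

[2] A. Hormati, O. Roy, Y. M. Lu and M. Vetterli, "Distributed sampling of signals linked by sparse filtering: theory and applications," *IEEE Trans. Signal Process.* 58(3), 2010.

[3] R. DeVore, R. Howard and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.* 63, 1989.

[4] H. S. Witsenhausen, "The zero-error side information problem and chromatic numbers," *IEEE Trans. Inform. Theory* 22, 1976.

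[5] H. Ohlsson, Y. C. Eldar, A. Y. Yang and S. S. Sastry, "Compressive shift retrieval," arXiv:1303.4996.

[6] F. Cohen and E. L. Lusk, "Configuration-like spaces and the Borsuk–Ulam theorem," *Proc. Amer. Math. Soc.* 56, 1976.

[7] R. N. Karasev and A. Yu. Volovikov, "Configuration-like spaces and coincidences of maps on orbits," arXiv:0911.4338.

[8] S. A. Melikhov, "Transverse fundamental group and projected embeddings," arXiv:1505.00505.

[9] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[10] R. Meshulam, "An uncertainty inequality for finite abelian groups," *European J. Combin.* 27, 2006.

[11] G. W. Brumfiel, "Quotient spaces for semialgebraic equivalence relations," *Math. Z.* 195, 1987.

[12] V. L. Levin, "A continuous utility theorem for closed preorders on a σ-compact metrizable space," *Soviet Math. Dokl.* 28, 1983.

[13] G. A. Baker and P. Graves-Morris, *Padé Approximants*, 2nd ed., Cambridge University Press, 1996.

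[14] K. Mahler, "An application of Jensen's formula to polynomials," *Mathematika* 7, 1960.

[15] M. Vetterli, P. Marziliano and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.* 50(6), 2002.
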